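# A Short Proof and a Correction of the Radius Theorem for Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev, Eberhard and Rockafellar stated that, for a locally maximal monotone mapping in a real Hilbert space, the distance to loss of local monotonicity equals the monotonicity modulus, whether the perturbations are Lipschitz, bounded linear, or symmetric negative semidefinite of rank one. We prove the Lipschitz and bounded linear assertions in a few lines from the definitions, without using maximality. The same argument gives the rank-one assertion when the space is finite-dimensional or the modulus is $0$ or $\infty$. In its stated generality the rank-one assertion is false: every infinite-dimensional Hilbert space carries a maximal monotone mapping with modulus $1$ at a point where no compact linear perturbation destroys local monotonicity. For locally monotone mappings with positive modulus, we give an exact formula for the rank-one radius.

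**Key Words.** local monotonicity, monotonicity modulus, radius theorem, rank-one perturbation, compact perturbation.

**AMS Subject Classification.** 47H05, 49J53, 90C31.

## 1 Introduction

Let $X$ be a real Hilbert space, let $F:X\rightrightarrows X$ be a set-valued mapping, and fix $(\bar x,\bar y)\in\operatorname{gph}F$. In the terminology of [1], $F$ is *monotone at $\bar x$ for $\bar y$* when these points have neighborhoods $U$ and $V$ such that

$$\langle y-y',x-x'\rangle\ge 0\quad\text{for all }(x,y),(x',y')\in (U\times V)\cap\operatorname{gph}F .$$

It is *maximal* monotone there when $U$ and $V$ can be chosen so that adjoining any further point of $U\times V$ to the graph breaks this inequality. We use the monotonicity modulus of $F$ and the Lipschitz modulus of a function $f:X\to X$:

$$\operatorname{mon}(F;\bar x|\bar y)=\liminf_{\substack{(x,y),(x',y')\to(\bar x,\bar y)\\ \text{in }\operatorname{gph}F,\ x\ne x'}}\frac{\langle y-y',x-x'\rangle}{\|x-x'\|^2},\qquad \operatorname{lip}(f;\bar x)=\limsup_{\substack{x,x'\to\bar x\\ x\ne x'}}\frac{\|f(x)-f(x')\|}{\|x-x'\|}.$$

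The infimum of the empty set is always $\infty$. For a bounded linear operator $B\in L(X,X)$ one has $\operatorname{lip}(B;\bar x)=\|B\|$.

Given a class $\mathcal F$ of functions from $X$ to $X$, each Lipschitz continuous around $\bar x$, put

$$\operatorname{rad}(\mathcal F)=\inf_{f\in\mathcal F}\big\{\operatorname{lip}(f;\bar x)\ \big|\ F+f\text{ is not monotone at }\bar x\text{ for }\bar y+f(\bar x)\big\}.$$

The symmetric negative semidefinite operators of rank one form the class

$$\mathcal R=\{-t\langle u,\cdot\rangle u\mid t>0,\ \|u\|=1\}.$$

For $F$ maximal monotone at $\bar x$ for $\bar y$, the main theorem of Dontchev, Eberhard and Rockafellar [1, Theorem 1] asserts that $\operatorname{rad}(\mathcal F)=\operatorname{mon}(F;\bar x|\bar y)$ for three classes: $L(X,X)$, all functions Lipschitz continuous around $\bar x$, and $\mathcal R$. We prove the following.

**Theorem 1** (radius of monotonicity). *Let $F$ be monotone at $\bar x$ for $\bar y$, and let $m=\operatorname{mon}(F;\bar x|\bar y)\in[0,\infty]$.*

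(a) *If a class $\mathcal F$ of functions Lipschitz continuous around $\bar x$ contains $-tI$ for every $t>0$, then $\operatorname{rad}(\mathcal F)=m$. This covers $L(X,X)$, the symmetric negative semidefinite operators, and the class of all functions Lipschitz continuous around $\bar x$.*

(b) *One has $\operatorname{rad}(\mathcal R)\ge m$, with equality if $\dim X<\infty$ or $m\in\{0,\infty\}$.*

This contains the whole statement in [1] except the rank-one assertion for $\dim X=\infty$ and $0<m<\infty$. That remaining assertion cannot be proved, because it is false.

**Theorem 2** (failure of the rank-one assertion). *Let $\dim X=\infty$ and $0<\sigma<\infty$. There is a mapping $F:X\rightrightarrows X$, maximal monotone both globally and at $0$ for $0$, such that $\operatorname{mon}(F;0|0)=\sigma$ and $F+B$ is monotone at $0$ for $0$ for every compact $B\in L(X,X)$. In particular, $\operatorname{rad}(\mathcal R)=\infty$.*

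Section 2 rewrites the definitions in terms of sequences, and Section 3 proves Theorem 1. Section 4, which is not needed for that proof, establishes Theorem 2 and computes $\operatorname{rad}(\mathcal R)$ whenever $m>0$.

The only earlier argument for the radius theorem known to us is the one in [1]. It uses Minty's theorem to obtain a Lipschitz localization of $F^{-1}$, compares its Lipschitz modulus with $m$, and passes through a radius theorem for strong monotonicity. We need none of these steps. Two ingredients of our proof do appear in [1]: the Cauchy–Schwarz estimate behind its Theorem 4, and the perturbation $-tI$, which is used there when the modulus is zero. Shifting by a multiple of the identity is a standard device in local monotonicity; see, e.g., [6].

Radius theorems for set-valued mappings originate with Dontchev, Lewis and Rockafellar [2], who treated metric regularity and showed that rank-one perturbations suffice in finite dimensions. Building such a perturbation from a limiting direction, as we do, follows their pattern. Ioffe [4] showed that the formula for the radius of metric regularity under linear perturbations can fail in Hilbert space; see [5, Section 5.4.2] for a condition that restores it with rank-one perturbations. Gfrerer and Kruger [3] proved the formula for Lipschitz perturbations of mappings with locally closed graph between Asplund spaces. Theorem 2 is a counterpart of Ioffe's negative result, although for monotonicity the full class $L(X,X)$ always gives the modulus.

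## 2 Secants under perturbation

A *secant sequence* consists of points $(x_k,y_k)$ and $(x_k',y_k')$ of $\operatorname{gph}F$, both converging to $(\bar x,\bar y)$, with $x_k\ne x_k'$. Its *directions* and *slopes* are

$$u_k=\frac{x_k-x_k'}{\|x_k-x_k'\|},\qquad q_k=\frac{\langle y_k-y_k',x_k-x_k'\rangle}{\|x_k-x_k'\|^2}.$$

By the definition of $m=\operatorname{mon}(F;\bar x|\bar y)$, every secant sequence has $\liminf_k q_k\ge m$. If $0\le m<\infty$, some secant sequence has $q_k\to m$.

**Lemma 3** (secant test). *Let $f:X\to X$ be continuous at $\bar x$. Then $F+f$ fails to be monotone at $\bar x$ for $\bar y+f(\bar x)$ if and only if some secant sequence of $F$ satisfies*

$$(1)\qquad q_k+\frac{\langle f(x_k)-f(x_k'),u_k\rangle}{\|x_k-x_k'\|}<0\quad\text{for infinitely many }k.$$

*For $f=B\in L(X,X)$, the left side of (1) is $q_k+\langle Bu_k,u_k\rangle$.*

**Proof.** The graph of $F+f$ consists of the points $(x,y+f(x))$ with $(x,y)\in\operatorname{gph}F$. By continuity, such points tend to $(\bar x,\bar y+f(\bar x))$ exactly when $(x,y)\to(\bar x,\bar y)$. Failure of monotonicity therefore means that there are points $(x_k,y_k),(x_k',y_k')\to(\bar x,\bar y)$ in $\operatorname{gph}F$ with

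$$\langle y_k+f(x_k)-y_k'-f(x_k'),\,x_k-x_k'\rangle<0 .$$

This forces $x_k\neq x_k'$, and division by $\|x_k-x_k'\|^2$ gives the inequality in (1). $\square$

## 3 Proof of Theorem 1

*Lower bound.* Suppose that $f$ is Lipschitz continuous around $\bar x$ and satisfies (1). By the Cauchy–Schwarz inequality, $q_k<\|f(x_k)-f(x_k')\|/\|x_k-x_k'\|$ for infinitely many $k$. Hence

$$m\le\liminf_k q_k\le\operatorname{lip}(f;\bar x).$$

So every radius is at least $m$, which also settles the case $m=\infty$.

*Upper bound.* Let $m<t<\infty$, and take a secant sequence with $q_k\to m$. In each case we exhibit an operator $B$ of norm $t$ that satisfies (1). Letting $t\downarrow m$ then completes the proof.

For (a), take $B=-tI$. Then $q_k+\langle Bu_k,u_k\rangle=q_k-t\to m-t<0$.

For (b) with $\dim X<\infty$, pass to a subsequence along which $u_k$ converges to a unit vector $u$, and take $B=-t\langle u,\cdot\rangle u$. Then

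$$q_k+\langle Bu_k,u_k\rangle=q_k-t\langle u,u_k\rangle^2\to m-t<0 .$$

For (b) with $m=0$, put $\varepsilon_k=|q_k|+1/k$. The functionals $\langle\cdot,u_k\rangle/\sqrt{\varepsilon_k}$ have unbounded norms, so the uniform boundedness principle gives a unit vector $u$ with $\sup_k\langle u,u_k\rangle^2/\varepsilon_k=\infty$. Thus $t\langle u,u_k\rangle^2>\varepsilon_k>q_k$ for infinitely many $k$, which is (1) for $B=-t\langle u,\cdot\rangle u$. $\square$

*Remark.* In any $X$, the operator $B_k=-t\langle u_k,\cdot\rangle u_k$ violates monotonicity at the $k$th pair of points once $q_k<t$. So rank one always suffices if the operator may depend on the neighborhood. The radius, however, requires a single operator that works in all neighborhoods. This is the gap in the proof of [1, Theorem 6], where the operator in formula (16) is built from points chosen after the neighborhood has been fixed.

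That proof also uses [1, formula (6)], which identifies the Lipschitz modulus of the localized inverse with $1/m$. This identity fails already in $\mathbb R^2$. If $J$ is the rotation through a right angle, then $F=I+J$ has $m=1$, whereas $\|F^{-1}\|=1/\sqrt2$.

## 4 Rank-one perturbations in infinite dimensions

The finite-dimensional argument above used compactness of the unit sphere. In the counterexample, the directions of every secant sequence tend weakly to zero, so compact operators have no effect on the limiting slopes.

**Proof of Theorem 2.** Choose an orthonormal sequence $(e_n)$ in $X$, and set

$$K=\Big\{\sum_n\xi_ne_n\ \Big|\ \xi_n\ge0,\ \sum_n\xi_n^2<\infty\Big\},\qquad c=\sum_n\frac{e_n}{n},\qquad F(x)=\sigma x+c+N_K(x).$$

Here $K$ is a closed convex cone. The normal cone $N_K(x)$ is $\{z\mid\langle z,w-x\rangle\le0\text{ for all }w\in K\}$ when $x\in K$, and is empty otherwise. For $x\in K$,

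$$(2)\qquad z\in N_K(x)\iff \langle z,e_n\rangle\le0\text{ for all }n,\text{ with equality whenever }\langle x,e_n\rangle>0 .$$

Necessity follows by varying one coordinate of $x$, and sufficiency by expanding $w-x$ in the $e_n$. In particular $-c\in N_K(0)$, so $0\in F(0)$.

*The modulus.* Since $N_K$ is monotone, $F$ is monotone and all slopes are at least $\sigma$. By (2), $\operatorname{gph}F$ contains $(se_k,(\sigma s+1/k)e_k)$ for every $s>0$. The choices $s=1/k$ and $s=2/k$ give a secant sequence with $q_k=\sigma$. Hence $\operatorname{mon}(F;0|0)=\sigma$.

*Maximality.* We use Minty's classical limiting argument. With $P_K$ the projection onto $K$, we have $y\in F(x)$ exactly when $x=S(y):=P_K((y-c)/\sigma)$. The function $S$ is continuous, and $S(0)=0$. Let $U,V$ be open neighborhoods of $0$ with $S(V)\subset U$. They can be taken arbitrarily small, or both equal to $X$.

Suppose that $(x,y)\in U\times V$ can be adjoined to $(U\times V)\cap\operatorname{gph}F$ without losing monotonicity. For any $w\in X$ and small $\lambda>0$, comparison with the point $(S(y+\lambda w),y+\lambda w)$ gives $\langle w,S(y+\lambda w)-x\rangle\ge0$. Letting $\lambda\downarrow0$, we get $\langle w,S(y)-x\rangle\ge0$ for all $w$. Thus $x=S(y)$, and $(x,y)$ was already in $\operatorname{gph}F$.

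*Compact perturbations.* If $y\in F(x)$ and $\langle x,e_n\rangle>0$, then (2) gives

$$\langle y,e_n\rangle=\sigma\langle x,e_n\rangle+1/n>1/n .$$

Therefore $\langle x,e_n\rangle=0$ whenever $y\in F(x)$ and $\|y\|\le1/n$. Along any secant sequence, it follows for each fixed $n$ that $\langle u_k,e_n\rangle=0$ for all large $k$. The $u_k$ are unit vectors in the closed span of the $e_n$, so $u_k\rightharpoonup0$. For compact $B$ we then have $\|Bu_k\|\to0$, and

$$q_k+\langle Bu_k,u_k\rangle\ge\sigma-\|Bu_k\|>0\quad\text{for all large }k.$$

By Lemma 3, $F+B$ is monotone at $0$ for $0$. $\square$

The weak limits of the directions determine the rank-one radius whenever the modulus is positive. Denote by $\mathcal K$ the class of compact operators in $L(X,X)$.

**Theorem 4** (rank-one and compact radius). *If $F$ is monotone at $\bar x$ for $\bar y$ and $m=\operatorname{mon}(F;\bar x|\bar y)>0$, then*

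$$(3)\qquad \operatorname{rad}(\mathcal R)=\operatorname{rad}(\mathcal K)=\inf\frac{\liminf_k q_k}{\|u\|^2},$$

*where the infimum is over all secant sequences whose directions $u_k$ converge weakly to some $u\ne0$.*

**Proof.** Let $\mu$ be the right side of (3). Since $\mathcal R\subset\mathcal K$, it suffices to show that $\operatorname{rad}(\mathcal R)\le\mu\le\operatorname{rad}(\mathcal K)$.

Take a secant sequence with $u_k\rightharpoonup u\ne0$, and a number $t$ with $t\|u\|^2>\liminf_k q_k$. The operator $B=-t\langle u,\cdot\rangle u/\|u\|^2$ belongs to $\mathcal R$ and has norm $t$. Since $\langle Bu_k,u_k\rangle\to-t\|u\|^2$, it satisfies (1). This proves the first inequality.

Now let $B\in\mathcal K$ satisfy (1) for some secant sequence. After passing to a subsequence, we may assume that $q_k<-\langle Bu_k,u_k\rangle$ for all $k$ and that $u_k\rightharpoonup u$. Compactness gives $Bu_k\to Bu$ in norm, so

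$$0<m\le\liminf_k q_k\le-\langle Bu,u\rangle\le\|B\|\,\|u\|^2 .$$

Hence $u\ne0$ and $\mu\le\|B\|$, which proves the second inequality. $\square$

Finally, the rank-one assertion fails even for single-valued Lipschitz mappings.

**Example 5** (prescribed modulus and rank-one radius). Let $X=\ell^2$ with its standard basis $(e_n)$, let $0<\sigma<\tau<\infty$, and take $\bar x=\bar y=0$. Define

$$F(x)=\sigma x+(\tau-\sigma)\sum_n\min\{\langle x,e_n\rangle,1/n\}\,e_n .$$

This function is monotone and Lipschitz continuous. It is maximal monotone at $0$ for $0$ by the limiting argument above, with the roles of $x$ and $y$ exchanged. All slopes are at least $\sigma$, with equality for $x_k=e_k/k$ and $x_k'=2e_k/k$. So $m=\sigma$.

Consider a secant sequence with $u_k\rightharpoonup u$, and fix $N$. For large $k$ we have $\|x_k\|,\|x_k'\|\le1/N$, and then

$$q_k\ge\sigma+(\tau-\sigma)\sum_{n\le N}\langle u_k,e_n\rangle^2 .$$

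Letting $k\to\infty$ and then $N\to\infty$, and using $\|u\|\le1$, we obtain

$$\liminf_k q_k\ge\sigma+(\tau-\sigma)\|u\|^2\ge\tau\|u\|^2 .$$

The choice $x_k=e_1/k$, $x_k'=0$ gives $u=e_1$ and $q_k=\tau$. By Theorem 4, $\operatorname{rad}(\mathcal R)=\tau>\sigma=m$.
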